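# Scale-Invariant PCA on Nearly Singular Meta-elliptical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis (PCA) of meta-elliptical data whose latent generalized correlation matrix has $(q+1)$-th eigenvalue at most $\sigma^2$. We ask how well the leading eigenspace can be estimated up to the units of the latent variables. When $\sigma=0$, the minimax rate is $n^{-3/2}$, although the marginal transformations and the generator are unknown. The Kendall's tau estimator attains only $n^{-1/2}$. In general the rate is $\sigma n^{-1/2}+n^{-3/2}$, with no logarithmic factor. It is attained with an unknown generator when $\sigma\le n^{-1/2}$, and with a known generator for larger $\sigma$. The estimator uses only ranks and is computed by quadratic programming.

**Keywords:** Principal component analysis; Elliptical copula; Rank statistics; Minimax rate; Nonmetric factor analysis

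## 1 Introduction

Let $x_1,\dots,x_n$ be independent observations of $X\in\mathbb R^d$. In the meta-elliptical model (Fang et al., 2002), unknown increasing functions turn $X$ into an elliptical vector $Z=(f_1(X_1),\dots,f_d(X_d))^T$ with generalized correlation matrix $\Sigma^0$. The target of PCA is the span $V$ of the $q$ leading eigenvectors of $\Sigma^0$.

Han and Liu (2014) estimate these eigenvectors from Kendall's tau. Their analysis was sharpened by Mitra and Zhang (2014), Wegkamp and Zhao (2016), Han and Liu (2017) and Barber and Kolar (2018). For nonsingular Gaussian copulas, efficiency theory was developed by Klaassen and Wellner (1997), Hoff et al. (2014) and Segers et al. (2014). All these rates are of order $n^{-1/2}$ in the sample size.

Han and Liu's definition of the model has a feature that this theory does not exploit: $\Sigma^0$ may be singular. This is the best case for PCA. If $\Sigma^0$ has rank $q$ and $Z$ is observed, then $q$ observations give $V$ exactly. How much of this exactness survives when only ranks are available?

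At first sight none does, because $V$ cannot be estimated faster than $n^{-1/2}$ (Proposition 4.6). That obstruction, however, involves only the scales of the latent variables. We therefore ask for $V$ up to a rescaling of the coordinates, that is, for the linear relations among the latent variables up to their units. For example, let
$$Z_3\propto Z_1+Z_2,\qquad Z_4\propto Z_1+\lambda Z_2,\qquad \lambda\ne0,1.$$
We show that the four rankings of the sample determine $\lambda$ to within $n^{-3/2}$, and no better.

There are three main results. (i) Every rank-$q$ matrix with the observed column orderings recovers the bulk of the latent data to within $1/n$, up to affine maps of the columns. (ii) A second step estimates $V$ up to scale at the rate $(\sigma+1/n)/\sqrt n$. (iii) This rate is optimal. Thus unknown margins cost as much as additive noise of standard deviation $1/n$.

Section 2 defines the distributions and the loss. Section 3 gives the model and the method, and Section 4 the theory. Section 5 discusses related work and limitations. Proofs are in the Appendix.

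## 2 Meta-elliptical Distributions and Principal Subspaces

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\Lambda_j$ for the $j$-th largest eigenvalue, and $\Pi_V$ for the orthogonal projection onto $V$. The latent observations are $z_i=f(x_i)$. The Kendall's tau correlation matrix is $\hat R=[\sin(\pi\hat\tau_{jk}/2)]$.

### 2.1 Meta-elliptical Distribution

**Definition 2.1.** We call $X$ meta-elliptical if $Z=f(X)\overset d=(\Sigma^0)^{1/2}W$. Here $\Sigma^0$ is a correlation matrix, $W$ is spherical in $\mathbb R^d$, and each $f_j$ is an increasing bijection from an interval onto $\mathbb R$. The law of $W$ is the *generator*. When it is Gaussian, $X$ is *nonparanormal*.

Let $Q$ be the distribution function of $W_1$. The scale of $W$ is arbitrary, and we fix it by $E\{W_1\mid 0<W_1<Q^{-1}(3/4)\}=1$.

### 2.2 Principal Subspace up to Scale

**Definition 2.2.** For $q$-dimensional subspaces $\hat V$ and $V$, let
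$$\operatorname{dist}(\hat V,V)=\min_D\|\Pi_{\hat V}-\Pi_{DV}\|,$$
where $D$ ranges over diagonal matrices with diagonal entries in $[1/2,2]$.

This loss controls every smooth function of $V$ that does not depend on units. For instance, let $d\ge q+2$ and let $V$ be the column space of a $d\times q$ matrix with rows $a_j^T$. One such function is the cross ratio
$$\chi(V)=\frac{[1,3]\,[2,4]}{[1,4]\,[2,3]},\qquad [j,k]=\det(a_j,a_k,a_5,\dots,a_{q+2}).\tag{2.1}$$
In the example above, $\chi=1/\lambda$.

## 3 Methodology

### 3.1 Statistical Model

**Definition 3.1.** Let $2\le q<d$, $\kappa>0$ and $\sigma^2\le\kappa/2$. The model $\mathscr M_d(q,\kappa,\sigma)$ consists of the meta-elliptical distributions such that:

1. $\Lambda_{q+1}(\Sigma^0)\le\sigma^2$;
2. every $q\times q$ principal submatrix of $\Sigma^0$ has smallest eigenvalue at least $\kappa$;
3. $(W_1,\dots,W_k)$ has a bounded, continuous, positive density for each $k\le q+1$.

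No moments are assumed, so all multivariate $t$ generators are allowed. The $f_j$ need not be differentiable.

### 3.2 Method

For convenience, the estimator is described for $2n$ observations, split into two halves.

**3.2.1 Transformation estimator.** This step uses the first half. For each $j$, choose a set $J\ni j$ of $q+1$ variables. Let $I$ contain the observations whose coordinates in $J$ all lie between the sample quantiles of levels $0.1$ and $0.9$. Writing $\hat x_{k,p}$ for sample quantiles, solve
$$\min\ \frac1n\sum_{i\in I}\Big\{\sum_{k\in J}\epsilon_kh_k(x_{ik})\Big\}^2\quad\text{subject to}\quad\sum_{k\in J}\{h_k(\hat x_{k,3/4})-h_k(\hat x_{k,1/4})\}=1.\tag{3.1}$$
The minimum is over signs $\epsilon_k=\pm1$ and nondecreasing step functions $h_k$ with jumps at the data. It requires $2^q$ convex quadratic programs.

Let $\hat f_j$ be the affine image of the fitted $h_j$ whose averages over the second and third quarters of the ordered $j$-th column are $-1$ and $1$.

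**3.2.2 Subspace estimator.** Compute $\hat R$ from the first half, replace its $d-q$ smallest eigenvalues by $1$, and let $\hat\Omega$ be the inverse of the result. For each observation in the second half, set
$$\hat z_i=\hat f(x_i),\qquad\omega_i=(1-4\hat z_i^T\hat\Omega\hat z_i)_+ .\tag{3.2}$$
Let $\hat S$ be the centered covariance matrix of the $\hat z_i$ under weights proportional to $\omega_i$. The estimator $\hat V$ is the span of the $q$ leading eigenvectors of $\hat S$.

## 4 Theoretical Properties

Except in Corollary 4.4, the dimension $d$ is fixed. Constants $c,C>0$ may depend on $d,q,\kappa$, the generator and fixed truncation levels. All bounds are uniform over $\Sigma^0$ and $f$.

### 4.1 Latent Data Estimation

**Theorem 4.1.** *Suppose that $\mathscr M_d(q,\kappa,0)$ holds, and fix $T>0$. With probability at least $1-C/n$, every $Y\in\mathbb R^{n\times d}$ of rank at most $q$ whose columns have the same strict orderings as the data satisfies*
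$$\max_j\ \min_{\alpha,\beta}\ \frac1n\sum_{i:\|z_i\|_\infty\le T}(\alpha+\beta Y_{ij}-z_{ij})^2\le\frac C{n^2}.$$

*Proof.* A linear relation among the columns of $Y$ is a Cauchy functional equation that holds on the sample. Appendix A.2 proves that its monotone solutions are nearly affine, and Appendix A.3 concludes. ∎

The accuracy $1/n$ does not deteriorate with $q$, although neighboring latent points are about $n^{-1/q}$ apart.

### 4.2 Principal Subspace Estimation

**Theorem 4.2.** *Suppose that $\mathscr M_d(q,\kappa,\sigma)$ holds with $\sigma=\sigma_n\to0$.*

*(i) The estimator of Section 3.2 satisfies $\operatorname{dist}(\hat V,V)=O_P\{(\sigma+n^{-1})(\sigma+n^{-1/2})\}$. In particular, if $\sigma\le n^{-1/2}$,*
$$\operatorname{dist}(\hat V,V)=O_P\big(\sigma n^{-1/2}+n^{-3/2}\big).\tag{4.1}$$

*(ii) If $\sigma>n^{-1/2}$ and $Q$ is known, then (4.1) holds when (3.2) uses $\hat f_j=Q^{-1}\circ\hat F_j$. Here $\hat F_j$ is the empirical distribution function of the first half, truncated to $[1/(2n),1-1/(2n)]$.*

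*Proof.* By elliptical symmetry, the first-order effect of an error in $\hat f_j$ is a change of the unit of variable $j$, which the loss ignores. See Appendix A.4. ∎

**Remark 4.3.** The estimator in (i) uses neither $Q$ nor $\sigma$. The transformation in (ii) is that of Han and Liu (2014, Section 4.3). If $\sigma$ stays bounded away from zero, the leading eigenspace of $\hat R$ already satisfies (4.1).

The next corollary treats sparse PCA in high dimensions, where the bound based on Kendall's tau is $\sqrt{\log d/n}$.

**Corollary 4.4.** *Let $X$ be meta-elliptical with $\log d=o(n)$ and $\Lambda_q(\Sigma^0)-\Lambda_{q+1}(\Sigma^0)\ge\kappa/2$. Suppose that $V$ is supported on an unknown set $S$ of known, fixed size $s$, and that $X_S$ follows $\mathscr M_s(q,\kappa,\sigma)$ with a fixed generator. Apply the method to the $s$ variables $K$ that maximize $\sum_{l\le q}\Lambda_l(\hat R_{KK})$. Then Theorem 4.2 holds with constants free of $d$.*

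*Proof.* The subspace $V$ is also the leading eigenspace of $\Sigma^0_{SS}$, so $(\Pi_V)_{jj}\ge(1-\sigma^2)/s$ for $j\in S$. Let $\Pi$ be a rank-$q$ projection supported on an $s$-set other than $S$. The curvature inequality of Vu and Lei (2013) gives
$$\langle\Sigma^0,\Pi_V-\Pi\rangle\ge\tfrac12(\Lambda_q-\Lambda_{q+1})\|\Pi_V-\Pi\|_F^2\ge c.$$
Since $\|\hat R-\Sigma^0\|_{\max}=O_P(\sqrt{\log d/n})$ (Han and Liu, 2014), the selected set is $S$ with probability tending to one. ∎

### 4.3 Lower Bounds

Let $d\ge q+2$. Assume that some rank-$q$ correlation matrix $\Sigma_*$ satisfies condition 2 of Definition 3.1 strictly. This holds for all small $\kappa$.

**Theorem 4.5.** *There is $c>0$ such that, for all large $n$ and all $\sigma^2\le\kappa/2$,*
$$\inf_{\hat V}\ \sup\ \mathbb P\Big\{\operatorname{dist}(\hat V,V)\ge c\big(\sigma n^{-1/2}+n^{-3/2}\big)\Big\}\ge\frac14 .$$
*The infimum is over all estimators, rank-based or not. The supremum is over the nonparanormal distributions in $\mathscr M_d(q,\kappa,\sigma)$.*

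*Proof.* Turning one loading vector by $n^{-3/2}$ reverses about $\sqrt n$ pairs. We hide these reversals by moving the latent points within small clusters of near ties. See Appendix A.5. ∎

The last result shows that both the new loss and a new estimator are needed.

**Proposition 4.6.** *Consider the nonparanormal model with $\sigma=0$.*

*(i) Under the loss $\|\Pi_{\hat V}-\Pi_V\|$, no estimator has uniform rate $o(n^{-1/2})$.*

*(ii) Let $\hat V^\tau$ be the leading eigenspace of $\hat R$. Then $\sqrt n\{\chi(\hat V^\tau)-\chi(V)\}$ has a nondegenerate normal limit. Hence $\operatorname{dist}(\hat V^\tau,V)$ is of exact order $n^{-1/2}$.*

*Proof.* See Appendix A.6. ∎

## 5 Discussion

Kruskal and Shepard (1974) proposed fitting a low-rank matrix to column orderings. They reported that the solution is essentially determined up to an affine map, apart from degenerate cases. The continuum version of this uniqueness is familiar from conjoint measurement (Luce and Tukey, 1964). Theorem 4.1 gives a finite-sample rate that holds for all solutions at once. For comparisons of distances, related uniqueness results and rates are due to Kleindessner and von Luxburg (2014), Arias-Castro (2017), Ellenberg and Jain (2019) and Arias-Castro et al. (2023).

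Our method borrows two ideas. (i) Program (3.1) is a monotone version of the smallest additive principal component of Donnell et al. (1994), and is related to additive isotone regression (Mammen and Yu, 2007). (ii) The fact that a nonlinear link only rescales a regression coefficient under a Gaussian or elliptical design is due to Brillinger (1982) and Li and Duan (1989). The lower bound uses Gaussian integration by parts in the manner of Fournié et al. (1999), and the Ramsey reduction to order-invariant rules of Moran et al. (1985).

Two questions remain open. With an unknown generator and $n^{-1/2}\ll\sigma\ll1$, the best upper bound here is $\min(\sigma^2,n^{-1/2})$, which does not match Theorem 4.5. We have also not determined how the rate changes when the number of relevant variables grows. The results are theoretical, and no numerical study is reported.

## A Appendix

### A.1 Preliminaries

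Fix a set $J$ of $r=q+1$ indices and levels $0<T_0<T<T'$. Assume that $\sigma$ is below a sufficiently small constant. Let $P$ and $P_n$ be the law and the empirical law of the latent data, and let $\mathbb B_t=[-t,t]^J$. For a tuple $u=(u_j)_{j\in J}$ of univariate functions, write
$$\mathsf Su(x)=\sum_ju_j(x_j),\qquad\|u\|_t^2=\sum_j\int_{-t}^tu_j^2 .$$

Let $\nu$ be a unit eigenvector for the smallest eigenvalue $\sigma_J^2$ of $\Sigma^0_{JJ}$. By interlacing, $\sigma_J\le\sigma$. The singular value decomposition gives $Z_J=A_Jw+\sigma_Jw'\nu$, where $(w,w')\overset d=(W_1,\dots,W_r)$, $A_J^T\nu=0$, and $A_J$ has singular values in $[\sqrt\kappa,\sqrt r]$. Put $\mathcal H_b=\{x:\nu^Tx=b\}$. We use four facts.

**(F1)** We have $\sqrt{\kappa(1-\nu_j^2)}\le\sigma+|\nu_j|$, so $|\nu_j|\ge c$. Hence volume on $\mathcal H_b$ is comparable to Lebesgue measure in any $q$ coordinates.

**(F2)** If $G\ge0$ vanishes outside $\mathbb B_{T'}$, then $PG\ge c\inf_{|b|\le\sigma}\int_{\mathcal H_b}G$. To see this, restrict to $|w'|\le1$ and bound the density of $(w,w')$ from below.

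**(F3)** Fix $t_1>0$. Let $t\in[t_1,T']$, $|b|\le\sigma$ and $|x_j|\le(1+\kappa/2)t$. The points of $\mathcal H_b$ with this $j$-th coordinate and all other coordinates in $[-t,t]$ have $(q-1)$-dimensional volume at least $c$. Indeed, $|\Sigma^0_{jk}|\le1-\kappa$ for $k\ne j$. So the point $x_j\Sigma^0_{Jj}$ has its other coordinates bounded by $(1-\kappa/2)t$, and changing one of them by $O(\sigma)$ places it on $\mathcal H_b$.

**(F4)** We have $E[W_3^2\,1\{W_1^2+W_2^2\le a^2\}]\le a^2$. This follows by conditioning on the radius, because a uniform point $U$ on the sphere in $\mathbb R^3$ has $\mathbb P(U_1^2+U_2^2\le x)\le x$. Consequently $\hat\sigma^2:=P_n[1_{\mathbb B_{T'}}(\nu^TZ_J)^2]$ has mean at most $C\sigma^2$.

### A.2 Stability of Monotone Additive Relations

Let $\mathcal L$ be the space of tuples $(\alpha_j+\gamma\nu_jx)_{j\in J}$ with $\sum_j\alpha_j=0$.

**Lemma A.1.** *If $t\in[T_0,T']$ and $u$ is orthogonal to $\mathcal L$ for $\|\cdot\|_t$, then $\|u\|_t^2\le CP[1_{\mathbb B_t}(\mathsf Su)^2]$.*

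*Proof.* Fix $|b|\le\sigma$ and put $\varrho^2=\int_{\mathcal H_b\cap\mathbb B_t}(\mathsf Su)^2$. By (F2), it suffices to show $\|u\|_t\le C\varrho$.

Label $J$ as $\{0,\dots,q\}$ in any order, and use the coordinates $y_k=\nu_k(x_k-b\nu_k)$, $k\ge1$, on $\mathcal H_b$. On a fixed small cube $|y_k|\le4t_1$ inside $\mathbb B_{T_0}$,
$$\mathsf Su=\psi_0(y_1+\dots+y_q)+\sum_{k\ge1}\psi_k(y_k),$$
where $\psi_k$ is $u_k$ after an affine change of variable. Let $\zeta$ be a smooth density supported in $[-t_1/q,t_1/q]$, and let $\zeta_*$ be its $(q-1)$-fold convolution.

For $|y|\le2t_1$, substitute $y_1=y-y_2-\dots-y_q$ and integrate against $\prod_{k\ge2}\zeta(y_k)$. This shows that $\psi_0+\psi_1*\zeta_*$ is within $C\varrho$ of a constant in $L^2[-2t_1,2t_1]$. The operator $\partial_1(\partial_1-\partial_2)$ annihilates every term of $\mathsf Su$ except $\psi_1$, so
$$(\psi_1*\zeta_*)''(y)=\int\mathsf Su\cdot\partial_1(\partial_1-\partial_2)\Big\{\zeta_*(y-y_1)\prod_{k\ge2}\zeta(y_k)\Big\}=O(\varrho).$$
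Thus $\psi_0$ is within $C\varrho$ of an affine function. As the labeling was arbitrary, there is a tuple $\ell$ of affine functions such that $v=u-\ell$ has $\|v\|_{t_1}\le C\varrho$.

The affine function $\mathsf S\ell$ has $L^2$ norm at most $C\varrho$ on $\mathcal H_b\cap\mathbb B_{t_1}$, and hence on $\mathcal H_b\cap\mathbb B_t$. The same then holds for $\mathsf Sv$. For $t'\in[t_1,t]$, let $t''=\min\{t,(1+\kappa/2)t'\}$. Integrate
$$v_j(x_j)^2\le r\Big\{(\mathsf Sv)^2+\sum_{k\ne j}v_k(x_k)^2\Big\}$$
over the part of $\mathcal H_b$ with $|x_j|\le t''$ and $|x_k|\le t'$ for $k\ne j$. By (F3), $\|v\|_{t''}\le C(\varrho+\|v\|_{t'})$. A bounded number of such steps gives $\|v\|_t\le C\varrho$.

We may now take $\ell$ to be the orthogonal projection of $u$ onto affine tuples. Since $\ell\perp\mathcal L$, we have $\ell_j=m+\beta_jx$ with $\beta^T\nu=0$. The function $\mathsf S\ell=rm+\beta^Tx$ has norm at most $C\varrho$ on a fixed ball of $\mathcal H_b$ around $b\nu$. Hence $|m|+|\beta|\le C\varrho$. ∎

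**Lemma A.2.** *Fix $L>0$. With probability at least $1-C/n$, the following holds for all $t\le T'$ and all $u$ such that, for each $j$, one of $Lx\pm u_j(x)$ is nondecreasing on $[-t,t]$. With $\delta=\|u\|_t$ and $H=\max_j|u_j(\pm t)|$,*
$$P[1_{\mathbb B_t}(\mathsf Su)^2]\le50P_n[1_{\mathbb B_t}(\mathsf Su)^2]+C\Big\{\frac\delta n\log(e+n\delta)+H^2\frac{\log n}n\Big\}.$$
*The same inequality holds with $P$ and $P_n$ interchanged.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\mathcal S$, they give, with probability at least $1-2\eta$,
$$P\mathcal A\le2P_n\mathcal A+4n^{-1}\log\{4\mathcal S(2n)/\eta\}$$
for all sets $\mathcal A$ in the class, together with the interchanged inequality.

Consider the sets $\{x\in\mathbb B_t:|\mathsf S\bar u(x)|>\theta\}$, where $t,\theta$ are arbitrary and each $\bar u_j$ is a step function with at most $m\le n$ pieces. On $2n$ points there are at most $2n+1$ choices of box and $(2en/m)^{rm}$ choices of partitions. Given these, the set is a union of two halfspaces in dimension $rm$. Sauer's lemma gives $\log\mathcal S(2n)\le Cm\log(en/m)$. Taking $\eta=n^{-2}$ and a union bound over $m$, we get
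$$P\mathcal A\le2P_n\mathcal A+C\Psi(m/n),\qquad\Psi(x)=x\log(e+1/x).\tag{A.1}$$
This is trivial for $m>n$. The function $\Psi$ is increasing and subadditive.

Fix a level $a>0$ and define
$$g_j=\operatorname{sign}(u_j)(|u_j|-a)_+,\qquad N(a)=L\sum_j\operatorname{Leb}\{|u_j|>a/2\}+H\,1\{a<2H\}.$$
Suppose that $Lx+u_j$ is nondecreasing, the other case being symmetric. If $u_j(x)>a$, then $u_j>a/2$ for a distance $a/(2L)$ to the right of $x$, or up to the endpoint. If $u_j(x)<-a$, the analogous statement holds to the left.

It follows, using fine partitions, that the negative variation of $g_j$ is at most $L\operatorname{Leb}\{|u_j|>a/2\}$. Its total variation is therefore at most $2N(a)$. It also follows that $N(a)\ge a/2$ unless all $g_j$ vanish.

If some $g_j$ does not vanish, cut $[-t,t]$ wherever the cumulative variation of $g_j$ crosses a multiple of $a$. This gives step functions with at most $4N(a)/a$ pieces and $|u_j-\bar u_j|\le2a$. By (A.1) with $\theta=3ra$,
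$$P(\mathbb B_t,|\mathsf Su|>5ra)\le2P_n(\mathbb B_t,|\mathsf Su|>ra)+C\Psi\{N(a)/(an)\}.$$
If all $g_j$ vanish, the left side is zero.

Integrate against $a\,da$, using $N(a)\le C\min(1,\delta^2/a^2)+H1\{a<2H\}$. The first part of $N$ contributes at most
$$\frac{C\delta}n\int_0^\infty\min(1,x^{-2})\log\{e+n\delta\max(x,x^3)\}\,dx\le\frac{C\delta}n\log(e+n\delta).$$
The second contributes at most $CH^2\log n/n$. The interchanged inequality has the same proof. ∎

**Proposition A.3.** *With probability at least $1-C/n$, the following holds for every tuple $\phi$ of monotone functions, each in either direction. Let*
$$\rho^2=P_n[1_{\mathbb B_{T'}}(\mathsf S\phi)^2],\qquad\Delta(t)=\sum_j|\phi_j(t)-\phi_j(-t)|.$$
*There are $\alpha_j,\gamma$ such that $u_j(x)=\phi_j(x)-\alpha_j-\gamma\nu_jx$ satisfies*
$$\|u\|_T+\max_j\big(P_n[1_{\mathbb B_T}u_j^2]\big)^{1/2}\le C\big\{\rho+(\Delta(T_0)+\rho)(\hat\sigma+n^{-1})\big\}.$$

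*Proof.* Fix $T''\in(T,T')$. Choose $T_0=b_0<\dots<b_m=T''<b_{m+1}\le T'$ with $b_{l+2}\le(1+\kappa/2)b_l$. By (F2) and (F3), each region
$$\{\pm x_j\in[b_{l+1},b_{l+2}],\ |x_k|\le b_l\text{ for }k\ne j\}$$
has probability at least $c$, as does $\mathbb B_{T_0}$. Outside an event of exponentially small probability, each contains $cn$ observations, and so contains one where $|\mathsf S\phi|\le C\rho$.

Comparing such points in opposite regions gives $\Delta(b_{l+1})\le C\{\rho+\Delta(b_l)\}$. Therefore, after subtracting constants with sum zero, $|\phi_j|\le C\{\rho+\Delta(T_0)\}$ on $[-T'',T'']$. If this bound is zero, we are done. Otherwise normalize $\rho+\Delta(T_0)=1$, and put $\varrho=\rho+\hat\sigma+1/n$.

For $t\in[T,T'']$, let $u^t$ be the residual of $\phi$ after projection onto $\mathcal L$ in $\|\cdot\|_t$. Let $\delta(t)=\|u^t\|_t$ and $H(t)=\max_j|u^t_j(\pm t)|$. The function $\delta$ is nondecreasing and bounded. The coefficient $\gamma$ of the projection is bounded, so Lemma A.2 applies with a fixed $L$. Also $\mathsf Su^t=\mathsf S\phi-\gamma\nu^Tx$.

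For every $\epsilon>0$, we have $(\delta/n)\log(e+n\delta)\le\epsilon\delta^2+C_\epsilon n^{-2}$. Lemmas A.1 and A.2 thus give
$$\delta(t)^2\le C\varrho^2+CH(t)^2\log n/n .$$

For fixed $t'<t''$, averaging gives $t\in[t',t'']$ with $\max_j|u^{t''}_j(\pm t)|\le C\delta(t'')$. The difference $u^{t''}-u^t$ lies in $\mathcal L$ and has $\|\cdot\|_t$ norm at most $\delta(t'')$. Hence $H(t)\le C\delta(t'')$, and
$$\delta(t')^2\le C\varrho^2+C\delta(t'')^2\log n/n .$$
Three iterations give $\delta\{(T+T'')/2\}\le C\varrho$, since $(\log n/n)^3\le Cn^{-2}$. One more averaging step gives $t\ge T$ with $\delta(t)+H(t)\le C\varrho$. Take $u=u^t$. The empirical bound follows from the interchanged form of Lemma A.2, applied to each component separately. ∎

For fixed $T_1<T$, monotonicity and averaging over $\pm[T_1,T]$ also give
$$\Delta(T_1)\le C(|\gamma|+\|u\|_T).\tag{A.2}$$

### A.3 Proof of Theorem 4.1

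Work on the event of Proposition A.3 for all $J$, with $T_0=T/2$. For each $J$ there is $\mu\ne0$ with $\sum_{j\in J}\mu_jY_{ij}=0$ for all $i$. Choose strictly increasing $h_j$ with $h_j(z_{ij})=Y_{ij}$, and put $\phi_j=\mu_jh_j$. Then $\rho=\hat\sigma=0$, and we may scale $\mu$ so that $\Delta(T_0)=1$.

The residuals have both norms at most $C/n$. By (A.2) and (F1), $|\gamma\nu_j|\ge c$ for large $n$. The claim follows from
$$z_{ij}=\frac{\mu_jY_{ij}-\alpha_j-u_j(z_{ij})}{\gamma\nu_j}.\qquad∎$$

### A.4 Proof of Theorem 4.2

Let $\delta=\sigma+1/n$ in case (i) and $\delta=n^{-1/2}$ in case (ii). Put $\varepsilon=\sigma+\delta$ and $\eta=n^{-1/2}+\delta$. We prove $\operatorname{dist}(\hat V,V)=O_P(\varepsilon\eta)$, which gives both claims. Events of probability tending to zero are discarded.

**Step 1: the transformations.** We show that $\hat f_j$ is nondecreasing and
$$\hat f_j\circ f_j^{-1}(x)=\alpha_j+\beta_j\{x+u_j(x)\},\quad|\alpha_j|+|\beta_j-1|=O_P(\eta),\quad\|u_j\|_{L^2[-1,1]}=O_P(\delta).\tag{A.3}$$
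In case (ii), this follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

In case (i), choose $T_0<Q^{-1}(3/4)<T_1<T<T'<Q^{-1}(0.9)$. Our scale convention implies $T>1$. The functions $|\nu_k|f_k$, with signs $\operatorname{sign}(\nu_k)$ and a normalizing factor of order one, give a feasible point of (3.1). By (F4), its value is $O_P(\sigma^2)$.

The set $I$ contains all observations in $\mathbb B_{T'}$. Hence the minimizer $\phi_k=\epsilon_kh_k\circ f_k^{-1}$ has $\rho=O_P(\sigma)$, and the constraint gives $\Delta(T_0)\le1\le\Delta(T_1)$. By Proposition A.3 and (A.2), $|\gamma|\ge c$. So $\phi_j$ is an affine image of a monotone function $G$ within $O_P(\delta)$ of the identity in $L^2[-T,T]$.

Such a $G$ is nondecreasing and bounded on $[-T_1,T_1]$. By the DKW inequality and bounded variation, its averages over the two central quarters of the sample are $\mp1+O_P(\eta)$. This proves (A.3).

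**Step 2: the weights.** Condition on the first half, and let $P_n$ refer to the second. The spectral decomposition of $\Sigma^0$ gives
$$Z=Aw+Bw',\qquad\operatorname{col}(A)=V,\quad A^TB=0,\quad\|B\|\le\sigma,\quad(w,w')\overset d=W.$$
Then $\hat f(X)=\alpha+D_0(Aw+e)$, where $D_0=\operatorname{diag}(\beta_j)$ and $e=Bw'+u(Z)$.

By the eigengap, $\hat\Omega=\Omega+O_P(n^{-1/2})$ with $\Omega^{-1}=AA^T+I-\Pi_V$. The ideal weight is
$$\omega_0=(1-4Z^T\Omega Z)_+=(1-4|w|^2-4|Bw'|^2)_+ .$$
The diagonal entries of $\Omega^{-1}$ are at most $2$, so $\omega>0$ forces $|\hat f_j(X_j)|<0.8$ for all $j$. By monotonicity and (A.3), both weights vanish outside $\mathcal B=\{\|Z\|_\infty\le1\}$.

On $\mathcal B$ the vector $w$ is bounded, so (F4) gives $\|e1_{\mathcal B}\|_{L^2(P)}=O_P(\varepsilon)$. The weight is Lipschitz in its argument and in $\Omega$, so $\|\omega-\omega_0\|_{L^2(P)}=O_P(\eta)$. For any $G$ determined by the first half, the Chebyshev and Cauchy–Schwarz inequalities give
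$$P_n\omega G=P\omega_0G+O_P\big(\eta\|G1_{\mathcal B}\|_{L^2(P)}\big).\tag{A.4}$$

**Step 3: symmetry.** Orthogonal maps of $w$ preserve $\omega_0$ and the law of $(w,w')$. Thus
$$P\omega_0w=0,\qquad P\omega_0Bw'w^T=0,\qquad P\omega_0ww^T=mI,$$
with $m\ge c$ and $P\omega_0\ge c$.

Let $a_j^T$ be the $j$-th row of $A$, so that $|a_j|^2\ge1-\sigma^2$. Reflecting $w$ about the line through $a_j$ also preserves $Z_j$. Hence $P\omega_0u_j(Z_j)w=m\theta_ja_j$ for a scalar $\theta_j=O_P(\delta)$.

Let $S_w$ be the weighted sample covariance of $w$, and let $\Gamma$ be the weighted least squares coefficient of $e$ on $w$, with intercept. By (A.4),
$$\Gamma=\operatorname{diag}(\theta)A+O_P(\varepsilon\eta).$$
So $\tilde V=\operatorname{col}\{D_0(A+\Gamma)\}$ is within $O_P(\varepsilon\eta)$ of $DV$, where $D=D_0\{I+\operatorname{diag}(\theta)\}=I+O_P(\eta)$.

**Step 4: perturbation.** We have the exact decomposition
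$$\hat S=D_0(A+\Gamma)S_w(A+\Gamma)^TD_0+D_0S_eD_0,\qquad S_e=\operatorname{Cov}_\omega(e)-\Gamma S_w\Gamma^T.$$
The first term has range $\tilde V$ and nonzero eigenvalues at least $c$, while $\|S_e\|=O_P(\varepsilon^2)$. The residual form of the Davis–Kahan theorem gives $\|\Pi_{\hat V}-\Pi_{\tilde V}\|\le C\|S_eD_0\Pi_{\tilde V}\|$.

Now $D_0\Pi_{\tilde V}=\Pi_V+O_P(\eta)$. Since $\Pi_Ve=\Pi_Vu(Z)$, we have $\|\operatorname{Cov}_\omega(e)\Pi_V\|=O_P(\varepsilon\delta)$. Finally, $\|\Gamma\|^2=O_P(\varepsilon\eta)$ because $\delta\le\min(\varepsilon,\eta)$. Hence $\|\Pi_{\hat V}-\Pi_{\tilde V}\|=O_P(\varepsilon\eta)$. ∎

### A.5 Proof of Theorem 4.5

Write $\Sigma_*=A_0A_0^T$ with unit rows $a_j^T$. Let $A_t$ be obtained by moving $a_1$ along a great circle at unit speed, and put $V_t=\operatorname{col}(A_t)$. For small $t$, condition 2 of the model continues to hold.

As a function of $a_1$, the cross ratio (2.1) is a ratio of nonproportional linear forms. We can therefore choose the circle so that $\frac d{dt}\chi(V_t)\ne0$ at $t=0$. The cross ratio is invariant under $D$ and Lipschitz on the compact family of subspaces $DV_t$. Thus, for every $\hat V$ and small $t>0$,
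$$\operatorname{dist}(\hat V,V_0)+\operatorname{dist}(\hat V,V_t)\ge ct.\tag{A.5}$$
It suffices to show that the two hypotheses cannot be reliably tested when $t=c\sigma n^{-1/2}$ and when $t=cn^{-3/2}$.

For the first value, take Gaussian data with $\Sigma_t=(1-\sigma^2)A_tA_t^T+\sigma^2I$. For $t\le\sigma$, we have $\|\Sigma_0^{-1/2}\Sigma_t\Sigma_0^{-1/2}-I\|_F\le Ct/\sigma$. The Kullback–Leibler divergence between the samples is $O(nt^2/\sigma^2)$, and Le Cam's two-point bound applies. The second value needs a different argument.

**Lemma A.4.** *Let $w_1,\dots,w_n$ be independent $N(0,I_q)$, and let $\mathbb Q_t$ be the law of the column ranks of $(A_tw_i)_{i\le n}$. For small $t>0$, $\operatorname{TV}(\mathbb Q_0,\mathbb Q_t)\le Cn^{3/2}t$.*

*Proof.* Regard $e=(j,i,k)$, with $i<k$, as an edge of color $j$ between observations $i$ and $k$. The ranks are determined by the signs of $g_e=a_j^T(w_i-w_k)$. For a vector field $v=(v_1,\dots,v_n)$ on $\mathbb R^{nq}$, define the defect
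$$\mathfrak d_e(v)=(\partial_t+v\cdot\nabla)g_e=(\dot a_j^Tw_i+a_j^Tv_i)-(\dot a_j^Tw_k+a_j^Tv_k).$$

*Integration by parts.* Let $\psi\in[0,1]$ be a function of the indicators $1\{g_e>0\}$. In its multilinear extension, replace each indicator by $\vartheta(g_e/\eta)$, where $\vartheta$ is a smooth distribution function on $[-1,1]$. Call the result $\psi_\eta$.

The extension has partial derivatives bounded by one. For smooth $v$ of polynomial growth, we have $E\,v\cdot\nabla\psi_\eta=E\psi_\eta(w\cdot v-\operatorname{div}v)$ and $E(w\cdot v-\operatorname{div}v)^2\le E|v|^2+E\|\nabla v\|_F^2$. Therefore
$$\Big|\frac d{dt}E\psi_\eta\Big|\le\big(E|v|^2+E\|\nabla v\|_F^2\big)^{1/2}+\frac C\eta\sum_eE\big[|\mathfrak d_e(v)|\,1\{|g_e|\le\eta\}\big].\tag{A.6}$$
For each $t$, we construct $v$ so that both terms are $O(n^{3/2})$.

*The vector field.* Given a set of edges $G$, choose a rooted spanning tree in each component, by a rule depending only on that component. Set $v^G=0$ at the roots. Along a tree edge of color $j$ from parent $i$ to child $k$, set
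$$v_k^G=v_i^G+\{\dot a_j^T(w_i-w_k)\}a_j .$$
The defect vanishes on tree edges. By telescoping, it also vanishes on every edge that closes a cycle of a single color with the tree.

Let $h=\epsilon/n$ for a small constant $\epsilon$. Let $p_e=\zeta(g_e/h)$, where $\zeta$ is a smooth $[0,1]$-valued function equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Define
$$v=\sum_G\ \prod_{e\in G}p_e\prod_{e\notin G}(1-p_e)\ v^G.$$
Only subgraphs of $G^*=\{e:|g_e|\le h\}$ contribute. Let $\mathcal C_i$ be the component of $i$ in $G^*$, and put $M_i=\sum_{k\in\mathcal C_i}(1+|w_k|)$.

Then $|v_i|\le2M_i$. Adding or deleting an edge of $G^*$ outside $\mathcal C_i$ does not change $v_i^G$, so $\partial v_i/\partial w_k=0$ for $k\notin\mathcal C_i$. For $k\in\mathcal C_i$, at most $dM_i$ of the $p_e$ have a nonzero derivative in $w_k$, so $\|\partial v_i/\partial w_k\|\le CM_i^2/h$. Hence
$$|v|^2+\|\nabla v\|_F^2\le Ch^{-2}\sum_iM_i^5.\tag{A.7}$$

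*Cluster sizes.* There is a constant $K$ such that $E[\exp(1+|w_1|)1\{|a^Tw_1-x|\le y\}]\le Ky$ for all unit vectors $a$, all $x$ and all $y>0$. Sum over the possible spanning trees of $\mathcal C_i$ and integrate out leaves one at a time. By Cayley's formula, for small $\epsilon$,
$$E\exp(M_i)\le C\sum_{m\ge1}\binom{n-1}{m-1}m^{m-2}(dKh)^{m-1}\le C.$$
By (A.7), the first term of (A.6) is $O(n^{3/2})$. For $e=(j,i,k)$ and $\eta\le h/2$, using trees that contain $e$ gives
$$E[\exp(M_i)1\{|g_e|\le\eta\}]\le C\eta\sum_{m\ge2}\binom{n-2}{m-2}m^{m-2}(dKh)^{m-2}\le C\eta.\tag{A.8}$$

*Cycles.* If $|g_e|\le\eta$, every contributing $G$ contains $e$. The defect is affine in $v$. It is therefore zero unless $e$ lies on a cycle of $G^*$ with at least two colors, and it is always at most $CM_i$. Two parallel edges count as a cycle.

There are at most $n^{m-2}d^{m-1}$ possible cycles of length $m$ through $e$. A cycle with two colors has a vertex whose two edges differ in color. Given the other points, this vertex must lie in two slabs whose normals make an angle bounded away from $0$ and $\pi$. The probability of this is at most $C$ times the product of the widths. The remaining edges form a path. Thus
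$$\mathbb P\{|g_e|\le\eta,\ \mathfrak d_e(v)\ne0\}\le C\eta\sum_{m\ge2}n^{m-2}(dKh)^{m-1}\le C\eta/n .$$
By (A.8) and the Cauchy–Schwarz inequality, each expectation in the second term of (A.6) is at most $C\eta n^{-1/2}$. There are at most $dn^2$ edges, so this term is also $O(n^{3/2})$. Integrating in $t$ and letting $\eta\to0$ proves the lemma. ∎

It remains to pass from rank tests to an arbitrary test $\psi$. Fix $\eta>0$. Choose disjoint compact intervals $I_1<\dots<I_N$ such that, with probability at least $1-\eta$ under either hypothesis, every latent entry lies in one of them and no two entries of a column share one. For an integer matrix $M$, put $\psi^*(M)=E\psi(2M+U)$, where $U$ has independent uniform entries on $[0,1]$.

The product Ramsey theorem (Graham et al., 1990, Section 5.1) states the following. For any finite coloring of the $d$-tuples of $n$-subsets of $\mathbb N$, there are $N$-sets $H_1,\dots,H_d$ such that all tuples drawn from them have the same color. Color a tuple by the list of values $\lfloor\psi^*/\eta\rfloor$ over its $(n!)^d$ arrangements as a matrix. Then, for matrices whose $j$-th column has distinct entries in $H_j$, $\psi^*$ is within $\eta$ of a function of the ranks.

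Let $H_j(l)$ be the $l$-th element of $H_j$. Choose random increasing homeomorphisms satisfying
$$f_j^{-1}(x)=2H_j(l)+U_{jl}+\eta'(x-\min I_l),\qquad x\in I_l,$$
with independent uniform $U_{jl}$. Given a latent sample in the event above, and for small $\eta'$, the data are within $\eta$ in total variation of $2M+U$, where $M$ has the latent ranks.

The expectations of $\psi$ under the two hypotheses, averaged over $f$, therefore differ by at most $\operatorname{TV}(\mathbb Q_0,\mathbb Q_t)+6\eta$. This is below $1/2$ for $t=cn^{-3/2}$ and small $c,\eta$. So for some $f$, one of the two error probabilities is at least $1/4$. With (A.5), this proves the theorem. ∎

### A.6 Proof of Proposition 4.6

Write $\Sigma^0=AA^T$ with unit rows $a_j^T$, taking $\Sigma^0=\Sigma_*$ in part (i).

(i) Let $X=Aw$ with $w\sim N(0,I+ta_1a_1^T)$. The divergence of the sample from the case $t=0$ is $O(nt^2)$. The principal subspace is $D_tV$, with $D_t=\operatorname{diag}\{1+t(\Sigma^0_{1j})^2\}^{-1/2}$.

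If $\dot D_0$ mapped $V$ into itself, then $\dot D_0A=AM$ for some $M$, and every $a_j$ would be an eigenvector of $M^T$. Since any $q$ of the $a_j$ are independent and $d>q$, this would make $\dot D_0$ scalar, which it is not. Hence $\|\Pi_{D_tV}-\Pi_V\|\ge ct$. Take $t=cn^{-1/2}$.

(ii) The statistic $\chi(\hat V^\tau)$ is a smooth function of the $\hat\tau_{jk}$. Let $(m_{jk})$ be its gradient at the true values. Its linear term is a U-statistic with kernel $K(w_i-w_{i'})$, where
$$K(x)=\sum_{j<k}m_{jk}\operatorname{sign}(a_j^Tx)\operatorname{sign}(a_k^Tx).$$
The normal limit is degenerate only if the Gaussian convolution of $K$ is constant, and hence only if $K$ is constant almost everywhere.

Suppose so, and take a path $A_t$ through $A$ as in Appendix A.5. The rows are in general position, so the set of attainable sign vectors does not change for small $t$. Then $\sum m_{jk}\tau_{jk}(t)$ is constant. But its derivative at zero is $\frac d{dt}\chi(V_t)\ne0$, a contradiction. ∎
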